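# Batch Expected Hypervolume Improvement over Many Independent Objectives Is Approximately a Sum of $2^{\Theta(\sqrt q)}$ Hypervolume Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch expected hypervolume improvement ($q$EHVI) scores $q$ candidates jointly in multi-objective Bayesian optimization. For $m$ mutually independent objectives, Deng et al. (2025) wrote it as a signed sum of $2^q-1$ hypervolume improvements of coordinatewise transformed point sets. We ask how short such a sum can be in the worst case when a relative error $\varepsilon\le 1/10$ is allowed. The transformations may depend on the posterior in any way, but they must serve all point sets. We show that: (1) $2^{O(\sqrt{q\log(1/\varepsilon)})}$ of the original terms suffice after reweighting; (2) this is optimal up to the constant in the exponent when $m\ge q$ and $\varepsilon\ge2^{-q}$; and (3) for fixed $m\ge4$ and fixed $\varepsilon$, the optimal length is polynomial in $q$, with an exponent between $\Omega(m/\log m)$ and $O(m)$. The upper bound on the exponent drops to $O(m\log\log m/\log m)$ when correlations between candidates are bounded away from $\pm1$. The lower bounds concern formula length and need no complexity assumption.

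## Introduction

Multi-objective Bayesian optimization (MOBO) chooses expensive evaluations by maximizing an acquisition function under a Gaussian surrogate model. When $q$ evaluations run in parallel, a standard choice is $q$EHVI, the expected hypervolume that the batch adds to the current point set $A$ (Daulton, Balandat, and Bakshy 2020).

Deng et al. (2025) showed that for $q=1$ this expectation is an ordinary hypervolume improvement (HVI), once each objective axis is transformed by a monotone map. The maps depend on the posterior and not on $A$, so any hypervolume algorithm can evaluate the result. For a batch, their formula has one HVI for each nonempty subset of the candidates. Their complexity bounds treat $q$ as a constant, and their experiments identify the batch size as the bottleneck.

An acquisition function is rarely needed exactly. Its values can be extremely small, however (Ament et al. 2023), so relative error is the appropriate measure. We study how far the number of HVIs can be reduced under this measure. Table 1 lists the bounds.

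| Regime | Deng et al. (exact) | Upper bound here | Lower bound here |
|---|---|---|---|
| $m\ge q$, $\varepsilon\ge 2^{-q}$ | $2^q-1$ | $2^{O(\sqrt{q\log(1/\varepsilon)})}$ | $2^{\Omega(\sqrt{q\log(1/\varepsilon)})}$ |
| $m$ fixed, $\varepsilon\le2^{-m}$ fixed | $2^q-1$ | $q^{O(m)}$ | $q^{\Omega(m)}$ |
| $m$ fixed, $\varepsilon=1/10$ | $2^q-1$ | $q^{O(m)}$ | $q^{\Omega(m/\log m)}$ |
| The same, with correlations bounded away from $\pm1$ | $2^q-1$ | $q^{O(m\log\log m/\log m)}$ | $q^{\Omega(m/\log m)}$ |

Table 1: Worst-case number of HVIs for $m\ge4$ independent objectives, $\varepsilon\le1/10$ and large $q$

The contributions are the following.

- We give a subexponential approximate formula for $q$EHVI. Its subsets and coefficients depend only on $q$ and $\varepsilon$ (**Theorem 1**).
- We prove a matching lower bound for many objectives. It covers all monotone coordinatewise transformations and holds even for independent candidates (**Theorem 2**).
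- For fixed $m$ and $\varepsilon$, we determine the exponent of $q$ within a factor $O(\log m)$, and within $O(\log\log m)$ under bounded correlations (**Theorems 3 and 4**). In the latter case the exponent is sublinear in $m$.

## Background

### Related Works

**Computing $q$EHVI.** Daulton, Balandat, and Bakshy (2020) combine inclusion–exclusion with Monte Carlo sampling. Their later cached box decompositions (2021) make the cost per sample polynomial in $q$ for fixed $m$. Neither method guarantees a relative error for all point sets. Emmerich (2026a) studies coordinate transformations for preference-weighted variants of the single-candidate criterion. Emmerich (2026b) gives conditional arithmetic lower bounds for the hypervolume itself in growing dimension.

**Approximate inclusion–exclusion.** Linial and Nisan (1990) showed that intersections of about $\sqrt q$ events determine the probability of a union of $q$ events approximately. Kahn, Linial, and Samorodnitsky (1996) refined the error. Their lower bounds concern the sizes of the intersections used, whereas ours must handle terms that are not intersections at all.

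**Approximate rank.** Razborov (2003) proved the $2^{\Omega(\sqrt q)}$ bound for set disjointness. Our rank estimates use the dual-polynomial method of Sherstov (2011) and Shi and Zhu (2009), with balanced gadgets as in Lee and Zhang (2010). The closest result to Theorem 3 that we know is Sherstov's (2022) construction of constant-width DNF formulas in $k$ variables with approximate degree $\Omega(k^{1-\delta})$, for each fixed $\delta>0$. We use a different construction, over large alphabets, which loses only a logarithm.

### HVI and $q$EHVI

Objectives are maximized, the reference point is $\mathbf 0$, and $\log$ has base 2. Throughout, $0<\varepsilon\le1/10$ and $\ell=\log(1/\varepsilon)$. A box is a product of intervals.

**Definition 1 (HVI).** *For finite $A,B\subset\mathbb R^m$, let $\mathrm{HV}(A)$ be the volume of $\bigcup_{\mathbf a\in A}[\mathbf 0,\mathbf a]$, and let $\mathrm{HVI}(B,A)=\mathrm{HV}(A\cup B)-\mathrm{HV}(A)$.*

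**Definition 2 ($q$EHVI).** *A posterior is a nondegenerate Gaussian law of $\mathbf y^{(1)},\dots,\mathbf y^{(q)}\in\mathbb R^m$ under which the $m$ vectors $(y_j^{(i)})_{i\le q}$ are mutually independent. Then*
$$q\mathrm{EHVI}(A)=\mathbb E\big[\mathrm{HVI}(\{\mathbf y^{(1)},\dots,\mathbf y^{(q)}\},A)\big].$$

Write
$$S_{ij}(t)=\Pr[y^{(i)}_j\ge t],\qquad K_i(\mathbf w)=\prod_jS_{ij}(w_j),\qquad K(\mathbf w)=\Pr[\exists i:\mathbf y^{(i)}\ge\mathbf w].$$
Let $\Psi(A)=\mathbb R_+^m\setminus\bigcup_{\mathbf a\in A}[\mathbf 0,\mathbf a]$. By Tonelli's theorem,
$$q\mathrm{EHVI}(A)=\int_{\Psi(A)}K(\mathbf w)\,d\mathbf w.\tag{1}$$

### Sums of Hypervolume Improvements

**Definition 3 ($\varepsilon$-formula).** *An $\varepsilon$-formula of length $R$ for a posterior consists of real coefficients $c_t$, points $\mathbf r_t\in[0,\infty)^m$, and maps $\tau_t(\mathbf a)=(\tau_{t1}(a_1),\dots,\tau_{tm}(a_m))$ with nonnegative nondecreasing components, such that for every finite $A\subset\mathbb R^m_+$,*
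$$\Big|\sum_{t=1}^Rc_t\,\mathrm{HVI}(\{\mathbf r_t\},\tau_t(A))-q\mathrm{EHVI}(A)\Big|\le\varepsilon\cdot q\mathrm{EHVI}(A).$$

The formula must not depend on $A$, since otherwise one term would trivially suffice.

Let $R_\rho(q,m,\varepsilon)$ be the worst-case length of a shortest $\varepsilon$-formula, over posteriors with $|\mathrm{corr}(y_j^{(i)},y_j^{(l)})|\le\rho$ for all $j$ and all $i\ne l$. Thus $R_0$ refers to independent candidates, $R_1$ refers to all posteriors, and $R_0\le R_\rho\le R_1$.

A *product term* is a function $\prod_jg_j(w_j)$ in which each $g_j$ is nonnegative and integrable on $\mathbb R_+$. The next lemma restates the change of variables of Deng et al.

**Lemma 1.** *Suppose a linear combination $\tilde K$ of $R$ product terms satisfies $|\tilde K-K|\le\varepsilon K$ almost everywhere on $\mathbb R_+^m$. Then there is an $\varepsilon$-formula of length $R$.*

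*Proof.* For one product term, put $\tau_j(a)=\int_0^ag_j$ and $r_j=\int_0^\infty g_j$. By inclusion–exclusion, both $\int_{\Psi(A)}\prod_jg_j$ and $\mathrm{HVI}(\{\mathbf r\},\tau(A))$ equal
$$\prod_jr_j+\sum_{\emptyset\ne J\subseteq A}(-1)^{|J|}\prod_j\min_{\mathbf a\in J}\tau_j(a_j).$$
Integrate the assumed inequality over $\Psi(A)$ and use (1). □

For a nonempty $I\subseteq[q]$, independence of the objectives makes $\Pr[\mathbf y^{(i)}\ge\mathbf w\ \forall i\in I]$ a product term. Let $H_I(A)$ be the corresponding HVI. Theorem 2 of Deng et al. is the identity
$$q\mathrm{EHVI}(A)=\sum_{\emptyset\ne I\subseteq[q]}(-1)^{|I|+1}H_I(A).\tag{2}$$

Finally, let $\deg_\delta(\mathrm{OR}_T)$ be the least degree of a real polynomial that is within $\delta$ of the OR function on $\{0,1\}^T$.

**Lemma 2** (Buhrman et al. 1999; de Wolf 2008). *There is a constant $c_0\in(0,1]$ such that for all $T\ge1$ and $0<\delta\le1/3$,*
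$$\deg_\delta(\mathrm{OR}_T)\ge c_0\sqrt{T\min\{T,\log(1/\delta)\}}.$$

## $q$EHVI As a Subexponential Sum of Hypervolume Improvements

This section shows that most terms of (2) can be dropped if the others are reweighted.

**Theorem 1.** *For every $q$ and $\varepsilon$ there are a family $\mathcal F$ of $2^{O(\sqrt{q\ell})}$ nonempty subsets of $[q]$, each of size $O(\sqrt{q\ell})$, and real numbers $a_I$, such that*
$$\Big|\sum_{I\in\mathcal F}a_IH_I(A)-q\mathrm{EHVI}(A)\Big|\le\varepsilon\cdot q\mathrm{EHVI}(A)$$
*for every $m$, every posterior and every $A$.*

*Proof.* Let $h=\lceil\ell\rceil+1$. If $h>q$, use (2). Otherwise, let $C_r$ be the Chebyshev polynomial of degree $r$, and set
$$r_0=\lceil2\sqrt{qh}\rceil,\qquad r_i=\lceil\sqrt{q/i}\rceil,\qquad \gamma_i=\frac{1-\cos(\pi/(2r_i))}{i}\le\frac2q\qquad(1\le i\le h).$$
Define
$$p(t)=\frac{C_{r_0}(1+(h-t)/q)}{C_{r_0}(1+h/q)}\prod_{i=1}^hC_{r_i}(1-\gamma_it).$$
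Its degree $d$ is at most $6\sqrt{qh}$. We have $p(0)=1$ and $p(1)=\dots=p(h)=0$.

For $h<t\le q$, every argument involving $t$ lies in $[-1,1]$. Moreover $C_r(1+x)\ge\frac12(1+\sqrt x)^r\ge2^{r\sqrt x-1}$ for $0\le x\le1$. Hence $|p(t)|\le2^{1-2h}\le\varepsilon/2$ for these $t$.

On $\{0,1\}^q$ we can therefore write
$$P(\mathbf x)=1-p(x_1+\dots+x_q)=\sum_{1\le|I|\le d}b_I\prod_{i\in I}x_i,\qquad |P-\mathrm{OR}_q|\le\varepsilon/2 .$$

Next we bound $B=\sum_I|b_I|$. The sum of absolute coefficients is a submultiplicative norm, and replacing $x_i^2$ by $x_i$ does not increase it. Each Chebyshev argument has norm at most 3 as a polynomial in $\mathbf x$. The recurrence $C_{r+1}(u)=2uC_r(u)-C_{r-1}(u)$ then bounds the norm of a factor of degree $r$ by $7^r$. Thus $B\le7^d$.

Draw $R=\lceil8B^2(q+2)/\varepsilon^2\rceil$ sets independently, choosing $I$ with probability $|b_I|/B$. Let $\tilde P$ be the average of the corresponding monomials $B\,\mathrm{sign}(b_I)\prod_{i\in I}x_i$. By Hoeffding's inequality, the probability that $|\tilde P-P|>\varepsilon/2$ somewhere on $\{0,1\}^q$ is at most $2^{q+1}e^{-q-2}<1/2$. Fix a draw for which this does not happen. Since $\tilde P(\mathbf 0)=0$,
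$$|\tilde P(\mathbf x)-\mathrm{OR}_q(\mathbf x)|\le\varepsilon\,\mathrm{OR}_q(\mathbf x)\qquad\text{for all }\mathbf x\in\{0,1\}^q.$$

Substitute $x_i=\mathbf 1[\mathbf y^{(i)}\ge\mathbf w]$, take expectations, and integrate over $\Psi(A)$. The monomial of $I$ becomes $H_I(A)$, and $\mathrm{OR}_q$ becomes $q\mathrm{EHVI}(A)$. Finally, $R=2^{O(\sqrt{q\ell})}$ because $\ell\le q$. □

**Corollary 1.** *Fix $m$, and suppose that normal c.d.f.'s of dimension $O(\sqrt{q\ell})$ have unit cost. Given $\mathcal F$ and its coefficients, $q$EHVI for $n$ points can be computed with relative error $\varepsilon$ in time $2^{O(\sqrt{q\ell})}n\log n$ for $m=2,3$, and in time $2^{O(\sqrt{q\ell})}\tilde O(n^{m/3})$ for $m\ge4$.*

*Proof.* Each transformed coordinate in $H_I$ needs $O(|I|^2)$ normal c.d.f.'s of dimension at most $|I|$ (Chevalier and Ginsbourger 2013; Deng et al. 2025). One HVI takes time $O(n\log n)$ for $m\le3$ (Beume et al. 2009) and $\tilde O(n^{m/3})$ otherwise (Chan 2013). □

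Two remarks are in order.

- The polynomial follows the small-error search strategy of Buhrman et al. (1999). Coefficient bounds of this kind appear in Sherstov (2020), and the sampling of monomials goes back to Bruck and Smolensky (1992).
- The subsets and coefficients stay fixed while the candidates move. The approximation is therefore as smooth in the candidates as the terms of (2).

## Lower Bounds on the Number of Hypervolume Improvements

This section gives one lower bound for many objectives and one for a fixed number of objectives. Both hold for independent candidates.

**Theorem 2.** *If $q$ is sufficiently large, $m\ge q$ and $\varepsilon\ge2^{-q}$, then $R_0(q,m,\varepsilon)\ge2^{\Omega(\sqrt{q\ell})}$.*

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that for all fixed $m\ge4$ and $\varepsilon$, and all sufficiently large $q$,*
$$R_0(q,m,\varepsilon)\ge q^{\,\kappa m/\log(2+m/\ell)}.$$

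The proofs share two lemmas. The first turns a short formula into a matrix of low rank. A *conjunction* is a condition that prescribes the values of some variables.

**Lemma 3.** *Let $f(\mathbf x,\mathbf x')$, with $\mathbf x,\mathbf x'\in[M]^k$, be the OR of between 1 and $q$ conjunctions in these $2k$ variables. If $m\ge4k$, then some matrix of rank at most $R_0(q,m,\varepsilon)+1$ is entrywise within $3\varepsilon/2$ of $f$.*

*Proof.* Write $\mathbf v=(\mathbf x,\mathbf x')$. For a small $\eta>0$, put $\theta_s=1-\eta^s$. Define $\mathbf z=\mathbf z(\mathbf v)\in(0,1)^m$ by
$$z_{2j-1}=\theta_{v_j},\qquad z_{2j}=\theta_{M+1-v_j}\qquad(1\le j\le2k),$$
and let any remaining coordinates equal $\theta_1$.

Let $A_{\mathbf z}$ consist of $m$ points, where the $j$-th has $z_j$ in coordinate $j$ and 1 elsewhere. Up to boundaries, the part of $[0,1]^m$ left undominated by $A_{\mathbf z}$ is $[\mathbf z,\mathbf 1]$. Its volume is $\Delta(\mathbf z)=\prod_j(1-z_j)$.

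Each conjunction gives the mean of one candidate. If it prescribes $v_j=u$, then coordinates $2j-1$ and $2j$ of the mean are $\theta_{u+1}$ and $\theta_{M+2-u}$. All other coordinates are 1. Repeat means if necessary to obtain $q$ candidates.

The mean exceeds $\mathbf z$ in coordinate $2j-1$ exactly when $v_j\le u$. It does so in coordinate $2j$ exactly when $v_j\ge u$. Hence it dominates at least a fraction $(1-\eta)^m$ of $[\mathbf z,\mathbf 1]$ if the conjunction holds, and a null subset otherwise.

Give the candidates the joint covariance $\sigma^2I$. As $\sigma\to0$, dominated convergence shows that $q$EHVI tends to the HVI of the means. There are finitely many $\mathbf v$. Choosing first $\eta$ and then $\sigma$ small therefore gives
$$\big|q\mathrm{EHVI}(A_{\mathbf z})/\Delta(\mathbf z)-f(\mathbf v)\big|\le\varepsilon/4\qquad\text{for all }\mathbf v.\tag{3}$$

Now take a shortest $\varepsilon$-formula for this posterior, and consider one of its terms. Put $b_j=\min\{r_j,\tau_j(1)\}$ and $u_j(z_j)=\min\{r_j,\tau_j(z_j)\}\le b_j$. Then
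$$\mathrm{HVI}(\{\mathbf r\},\tau(A_{\mathbf z}))=\prod_jr_j-\prod_jb_j+\prod_j\big(b_j-u_j(z_j)\big).$$
The first two products do not depend on $\mathbf z$. So a formula of length $R$, divided by $\Delta(\mathbf z)$, is a sum of $R+1$ products of univariate functions of the $z_j$.

No $z_j$ depends on both $\mathbf x$ and $\mathbf x'$, so this quotient is a matrix of rank at most $R+1$. By (3), it is within $\varepsilon/4+\varepsilon(1+\varepsilon/4)\le3\varepsilon/2$ of $f$. □

The second lemma constructs $f$. Each input bit of an OR function is split into additive shares among the vertices of a hyperedge. A single bit involves few variables, so few candidates are needed. Any large collection of bits involves many variables, which forces a large rank.

**Lemma 4.** *Consider a hypergraph on $[k]$ with $T$ nonempty edges, possibly repeated, each of size at most $c$. Let $D=\deg_{3\varepsilon}(\mathrm{OR}_T)$, and suppose that any $D$ edges together cover at least $d$ vertices. Let $N=2^b$, where no vertex lies in more than $b$ edges. If $m\ge4k$ and $q\ge TN^{4c}$, then*
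$$R_0(q,m,\varepsilon)+1\ge(3\varepsilon/4)^2N^d.$$

*Proof.* Let $\mathbb F$ be the field with $N$ elements, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace. For each vertex $j$, choose elements $\alpha_{je}\in\mathbb F$, one for each edge $e\ni j$, that are linearly independent over $\mathbb F_2$.

The variables are $x_j=(\xi_j,u_j)\in\mathbb F^2$ and $x_j'=(\xi_j',u_j')\in\mathbb F^2$. Define
$$g_j=\xi_j\xi_j'+u_j+u_j',\qquad s_e=\sum_{j\in e}\mathrm{Tr}(\alpha_{je}g_j)\in\mathbb F_2,\qquad f=\mathrm{OR}_T(\mathbf s).$$
Each $s_e$ depends on at most $2c$ variables, with $N^2$ values each. So $f$ is an OR of at most $TN^{4c}$ conjunctions. Lemma 3 gives a matrix $G$ of rank at most $R_0+1$ within $3\varepsilon/2$ of $f$. It has $P=N^{2k}$ rows and $P$ columns.

For a set $E$ of edges, put $\alpha_j(E)=\sum_{e\in E,\,e\ni j}\alpha_{je}$. By linear independence, $\alpha_j(E)\ne0$ exactly when $E$ covers $j$, and the tuple $(\alpha_j(E))_j$ determines $E$. Also,
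$$\sum_{e\in E}s_e=\sum_j\mathrm{Tr}(\alpha_j(E)g_j).\tag{4}$$
For uniform $(\mathbf x,\mathbf x')$, the $g_j$ are independent and uniform. By (4), every nonempty parity of $\mathbf s$ is unbiased. Hence $\mathbf s$ is uniform on $\{0,1\}^T$.

Let $W_\alpha$ be the $N^2\times N^2$ matrix with entries $(-1)^{\mathrm{Tr}(\alpha(\xi\xi'+u+u'))}$. The spectral norm of $W_0$ is $N^2$. For $\alpha\ne0$, the matrix is the tensor product of an $N\times N$ Hadamard matrix and an $N\times N$ sign matrix of rank one, so its norm is $N^{3/2}$. Summing over $u'$ or over $u$ shows that
$$W_\alpha W_\beta^{\mathsf T}=W_\alpha^{\mathsf T}W_\beta=0\qquad(\alpha\ne\beta).$$

By (4), the matrix with entries $(-1)^{\sum_{e\in E}s_e}$ is $W_E=\bigotimes_jW_{\alpha_j(E)}$. The matrices $W_E$ thus have mutually orthogonal row spaces and mutually orthogonal column spaces. If $|E|\ge D$, then $\|W_E\|\le PN^{-d/2}$.

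By linear programming duality, there is a function $\psi:\{0,1\}^T\to\mathbb R$ that is orthogonal to all polynomials of degree below $D$ and satisfies
$$\sum_{\mathbf s}|\psi(\mathbf s)|=1,\qquad\sum_{\mathbf s}\psi(\mathbf s)\,\mathrm{OR}_T(\mathbf s)>3\varepsilon.$$
Its Fourier coefficients satisfy $|\hat\psi(E)|\le2^{-T}$. Define the matrix
$$\Lambda=\frac{2^T}{P^2}\,\psi(\mathbf s(\mathbf x,\mathbf x'))=\frac{2^T}{P^2}\sum_{|E|\ge D}\hat\psi(E)W_E .$$
By orthogonality, the norm of this sum is the largest norm of a summand. Hence $\|\Lambda\|\le N^{-d/2}/P$.

Since $\mathbf s$ is uniform, the absolute entries of $\Lambda$ sum to 1, and $\langle\Lambda,f\rangle>3\varepsilon$. The entries of $G$ have absolute value at most 2. Therefore
$$\frac{3\varepsilon}2<\langle\Lambda,G\rangle\le\|\Lambda\|\sqrt{\operatorname{rank}G}\,\|G\|_F\le2N^{-d/2}\sqrt{\operatorname{rank}G}.$$
Squaring gives the claim. □

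Both proofs below use $\log(1/(3\varepsilon))\ge\ell/2$, which holds because $\varepsilon\le1/10$.

*Proof of Theorem 2.* Take $k=T=\lfloor q/16\rfloor$, let the edges be the singletons, and set $c=1$ and $N=2$. Lemma 4 applies with $d=D$. For $\ell\le2k$, Lemma 2 gives
$$\log(R_0+1)\ge c_0\sqrt{k\ell/2}-3\ell.$$
This is $\Omega(\sqrt{q\ell})$ when $\ell\le c_1q$, for a sufficiently small constant $c_1>0$.

If $c_1q<\ell\le q$, every $\varepsilon$-formula is also a $2^{-c_1q}$-formula. The previous case then gives $R_0\ge2^{\Omega(q)}$. □

*Proof of Theorem 3.* Put
$$k=\lfloor m/4\rfloor,\qquad h=\min\{k,\ell/2\},\qquad T=\Big\lceil\frac{k^2}{c_0^2h}\Big\rceil,\qquad c=\Big\lceil\log\frac{4eT}k\Big\rceil .$$
Then $T\ge k\ge h$, and Lemma 2 gives $D\ge c_0\sqrt{Th}\ge k$. Also $c=O(\log(2+m/\ell))$.

Form each of the $T$ edges from $c$ independent uniform vertices. The probability that some set of $\lfloor k/2\rfloor$ vertices contains $k$ edges is at most
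$$2^k\binom Tk2^{-ck}\le\Big(\frac{2eT}{k2^c}\Big)^k\le2^{-k}<1.$$
So there is a hypergraph in which any $D$ edges cover more than $k/2$ vertices.

Let $N$ be the largest power of two with $TN^{4c}\le q$. For large $q$ we have $N\ge2^T$, so Lemma 4 applies with $d=k/2$. It gives $R_0=\Omega(q^{k/(8c)})$, with a constant depending on $m$ and $\varepsilon$. Taking $\kappa$ small enough absorbs this constant for large $q$. □

**Corollary 2.** *For large $q$, $m\ge q$, $\varepsilon\ge2^{-q}$ and every $\rho\in[0,1]$, we have $R_\rho(q,m,\varepsilon)=2^{\Theta(\sqrt{q\ell})}$.*

*Proof.* Combine Theorems 1 and 2. □

The scope of these bounds deserves comment.

- The proofs test a formula only on sets of $n=m$ points. The lower bounds therefore hold even for formulas designed for small point sets.
- The hard posteriors have very small variances and closely spaced means. Theorem 3 also needs $q$ to be very large compared with $m$.
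- The bounds do not restrict an algorithm that adapts its terms or samples to a given $A$.

## $q$EHVI As a Polynomial Sum for a Fixed Number of Objectives

This section shows that Theorem 3 is close to optimal. Unlike Theorem 1, the constructions use the Gaussian form of the posterior.

**Theorem 4.**

*(a) For all $q$, $m$ and $\varepsilon$, we have $R_1(q,m,\varepsilon)\le q\,(3mq^2/\varepsilon)^m$.*

*(b) There is an absolute constant $C$ such that for all fixed $m\ge4$, $\varepsilon$ and $\rho<1$, and all sufficiently large $q$,*
$$\log_qR_\rho(q,m,\varepsilon)\le C\Big(\frac{m(\log\log m+\ell)}{\log m}+\frac1{1-\rho}\Big).$$

*Proof of (a).* As in Karp, Luby, and Madras (1989), split the union according to its first occurring event:
$$K(\mathbf w)=\sum_iK_i(\mathbf w)\pi_i(\mathbf w),\qquad\pi_i(\mathbf w)=\Pr[\mathbf y^{(l)}\not\ge\mathbf w\ \ \forall l<i\mid\mathbf y^{(i)}\ge\mathbf w].$$
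Since $K_i\le K$, it is enough to approximate each $\pi_i$ within $\varepsilon/q$ by a function that is constant on the cells of a grid. We obtain the grid by coupling the conditional laws for all $\mathbf w$.

Let $\Phi$ be the standard normal c.d.f. Put $\Gamma(z)=-\ln(1-\Phi(z))$ and $\lambda=\Gamma'$. For a standard exponential variable $X$, the variable
$$Q(z)=\Gamma^{-1}(\Gamma(z)+X)$$
is a standard normal conditioned to exceed $z$.

We claim that $Q$ is convex in $z$ for each value of $X$. From $\lambda'=\lambda(\lambda-z)$ and $Q'=\lambda(z)/\lambda(Q)$ we get
$$(\ln Q')'=\lambda(z)\Big(\frac{Q}{\lambda(Q)}-\frac z{\lambda(z)}\Big).$$
As $Q\ge z$, it suffices to check that $z/\lambda(z)$ is increasing. We have $1/\lambda(z)=\int_0^\infty e^{-zu-u^2/2}\,du$. This is positive and decreasing, which settles the range $z\le0$. For $z>0$, we have $z/\lambda(z)=\int_0^\infty e^{-u-u^2/(2z^2)}\,du$, which is increasing. This proves the claim.

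Fix $i$. Let $Z_j$ be the standardization of $y^{(i)}_j$, and let $z_j$ be the same affine function of $w_j$. Write $y_j^{(l)}=\beta_{lj}Z_j+V_{lj}$, with the vector $(V_{lj})_l$ independent of $Z_j$.

The objectives are independent. Conditioning on $\mathbf y^{(i)}\ge\mathbf w$ therefore amounts to replacing each $Z_j$ by $Q_j(z_j)$, where the $Q_j$ are independent copies of $Q$. The condition $y^{(l)}_j\ge w_j$ becomes
$$\beta_{lj}Q_j(z_j)+V_{lj}-w_j\ge0.$$
The left side is convex or concave in $w_j$. So, for each outcome, the truth value switches at no more than two values of $w_j$.

The expected number of switches in a subset of axis $j$, summed over $l$, defines a measure of total mass at most $2q$. Cut the axis at no more than $2mq^2/\varepsilon$ quantiles of this measure, so that every remaining open interval has mass at most $\varepsilon/(mq)$.

In an open cell of the resulting grid, the probability that any truth value switches is at most $\varepsilon/q$. Hence $\pi_i$ varies by at most $\varepsilon/q$ on the cell. The restriction of $K_i$ to a cell is a product term, and there are at most $(3mq^2/\varepsilon)^m$ cells for each $i$. Lemma 1 completes the proof. □

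Part (b) rests on a statement about deterministic boxes.

**Lemma 5.** *Fix $m\ge4$ and $\varepsilon$. Let $U\subset\mathbb R_+^m$ be a union of $n$ bounded boxes. There is a linear combination $u$ of $O(n^{a})$ indicators of bounded boxes such that*
$$(1-\varepsilon/4)\mathbf 1_U\le u\le\mathbf 1_U\quad\text{almost everywhere},$$
*where $a\le C'm(\log\log m+\ell)/\log m$ for an absolute constant $C'$.*

*Proof.* If $m$ is below an absolute constant, use the at most $(2n+1)^m$ cells of the grid of endpoints. Otherwise put
$$s=\lceil m/\log m\rceil,\qquad c=\Big\lfloor\frac{\log s}{\log(2\log m)}\Big\rfloor=\Theta\Big(\frac{\log m}{\log\log m}\Big),$$
so that $1\le c\le s/2$ and $s\le m/2$.

*Step 1: partitioning.* We use a partition in the style of Overmars and Yap (1991) and Chan (2013). For each set $J$ of $c$ coordinates, consider the at most $2^cn$ corners of the projections of the boxes onto $J$. Such a corner is *active* in an open cell if it lies in the projection of that cell.

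Let $r=2\lceil n^{1/c}\rceil+1$, and start from a cube containing $U$. For $j=1,\dots,m$ in turn, cut each current cell along axis $j$. Choose the cuts so that, for every $J\ni j$, each open piece keeps at most a fraction $1/r$ of the cell's active $J$-corners. At most $2^mr$ quantile cuts per cell achieve this.

The result has $O(n^{m/c})$ cells. Since $2^cn/r^c<1$, no corner remains active. Within each cell, membership in any one box therefore depends on fewer than $c$ coordinates.

*Step 2: approximation in a cell.* Regard $w_j$ as a letter naming one of the at most $2n+1$ intervals determined by the endpoints on axis $j$. We describe a quantum query algorithm for membership in $U$, following Ambainis (2007). It serves only to produce a polynomial.

We use the theorem of Magniez et al. (2011). Consider a reversible ergodic chain with spectral gap $g$, whose marked states have stationary mass either 0 or at least $p$. A marked state, if one exists, can be found with constant probability at cost $O(\mathsf S+p^{-1/2}(g^{-1/2}\mathsf U+\mathsf C))$. Here $\mathsf S$, $\mathsf U$ and $\mathsf C$ are the setup, update and checking costs.

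Take the walk on $s$-subsets of $[m]$ that exchanges one element per step and stores the letters of the current subset. Mark a subset if it contains all coordinates on which some box containing $\mathbf w$ depends in the cell. In terms of queries, $\mathsf S=s$, $\mathsf U=O(1)$ and $\mathsf C=0$. The gap is $\Omega(1/s)$. If $\mathbf w\in U$, the marked fraction is at least
$$(s/(2m))^c\ge(2\log m)^{-c}\ge1/s.$$
The search thus takes $O(s)$ queries.

Verify its output with $s$ further queries, and repeat $O(\ell)$ times. The resulting algorithm makes $t=O(s\ell)$ queries. It never accepts outside $U$, and it accepts with probability at least $1-\varepsilon/4$ inside $U$.

The acceptance probability of a $t$-query quantum algorithm is a polynomial of degree at most $2t$ in the indicators of the letters. This is the polynomial method of Beals et al. (2001), whose proof applies to any finite alphabet. On the cell, the acceptance probability is therefore a linear combination of at most $2^m(2n+1)^{2t}$ box indicators. Summing over the cells gives $a=m/c+2t$. □

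*Proof of Theorem 4(b).* Constants hidden by $O(\cdot)$ in this proof may depend on $m$, $\varepsilon$ and $\rho$. We add up the rare domination events directly and sample the others.

Gaussian hypercontractivity (Nelson 1973) implies the following. If standard normals $Z,Z'$ are jointly Gaussian with correlation at most $\rho$ in absolute value, then
$$\Pr[Z\ge z,\,Z'\ge z']\le\big(\Pr[Z\ge z]\Pr[Z'\ge z']\big)^{1/(1+\rho)}.$$
Put $\gamma=\frac1{1+\rho}-\frac12\ge\frac{1-\rho}4$. Multiplying over the objectives gives, for $i\ne l$,
$$\Pr[\mathbf y^{(i)}\ge\mathbf w,\ \mathbf y^{(l)}\ge\mathbf w]\le(K_iK_l)^{1/2+\gamma}\le K\,K_i^{\gamma}.\tag{5}$$

Let $L=\lceil\gamma^{-1}\log(4q^2/\varepsilon)\rceil$, and define
$$D_i=\Big\{\mathbf w\in\mathbb R^m_+:\sum_j\big\lfloor\log(1/S_{ij}(w_j))\big\rfloor\le L\Big\}.$$
This set is a disjoint union of at most $(L+1)^m$ bounded boxes. We have $K_i\ge2^{-L-m}$ on $D_i$ and $K_i\le2^{-L}$ off $D_i$. Put
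$$K^{\mathrm c}(\mathbf w)=\Pr[\exists i:\ \mathbf w\in D_i,\ \mathbf y^{(i)}\ge\mathbf w],\qquad K^{\mathrm r}=\sum_iK_i\,(1-\mathbf 1_{D_i}).$$

The sum $K^{\mathrm c}+K^{\mathrm r}$ counts every outcome in which $\mathbf w$ is dominated. The excess count of an outcome is at most the number of ordered pairs $(i,l)$ of distinct dominating candidates with $\mathbf w\notin D_i$. By (5),
$$K\le K^{\mathrm c}+K^{\mathrm r}\le(1+q^22^{-\gamma L})K\le(1+\varepsilon/4)K.\tag{6}$$
The function $K^{\mathrm r}$ is already a linear combination of at most $q((L+1)^m+1)$ product terms.

To approximate $K^{\mathrm c}$, draw $M$ independent batches $(\mathbf y^{(i,t)})_{i\le q}$. Let
$$U_t=\bigcup_i\big(D_i\cap[\mathbf 0,\mathbf y^{(i,t)}]\big),\qquad\hat K=\frac1M\sum_{t=1}^M\mathbf 1_{U_t}.$$
For any $M$ batches, the vector $(\mathbf 1_{U_t}(\mathbf w))_t$ takes at most $\Pi=(2q(M+L+1)+1)^m$ values as $\mathbf w$ varies. The Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi 1996, Theorem 12.5) gives
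$$\Pr\big[\sup_{\mathbf w}|\hat K-K^{\mathrm c}|>\eta\big]\le8\Pi e^{-M\eta^2/32}.$$

Take $\eta=\varepsilon2^{-L-m-2}$. The right side is below 1 for some
$$M=O(4^L\log q)=O(q^{16/(1-\rho)}\log q).$$
Fix a sample with uniform error at most $\eta$. If $\mathbf w$ lies in no $D_i$, then $\hat K=K^{\mathrm c}=0$. Otherwise $K^{\mathrm c}\ge2^{-L-m}$. In both cases,
$$|\hat K-K^{\mathrm c}|\le(\varepsilon/4)K^{\mathrm c}.\tag{7}$$

Each $U_t$ is a union of at most $q(L+1)^m=q^{1+o(1)}$ boxes. Let $u_t$ be its approximation from Lemma 5, and put $\tilde K=K^{\mathrm r}+\frac1M\sum_tu_t$. By (6) and (7), almost everywhere
$$(1-\varepsilon/4)^2K\le\tilde K\le(1+\varepsilon/4)^2K.$$
The function $\tilde K$ has at most $q^{a+16/(1-\rho)+o(1)}+q^{1+o(1)}$ product terms. Lemma 1 completes the proof. □

**Corollary 3.** *For $m\ge4$, let $e_\rho(m,\varepsilon)=\limsup_{q\to\infty}\log_qR_\rho(q,m,\varepsilon)$.*

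1. *If $\varepsilon\le2^{-m}$, then $e_\rho(m,\varepsilon)=\Theta(m)$ for every $\rho\in[0,1]$.*
2. *For fixed $\varepsilon$, we have $\Omega(m/\log m)\le e_1(m,\varepsilon)\le2m+1$.*
3. *For fixed $\varepsilon$ and fixed $\rho<1$, we have $\Omega(m/\log m)\le e_\rho(m,\varepsilon)\le O(m\log\log m/\log m)$.*

*Proof.* The lower bounds follow from Theorem 3, and the upper bounds from Theorem 4. □

Two consequences are worth noting.

- For independent candidates and constant error, the exponent is $o(m)$. Theorem 3 therefore cannot be improved by more than a factor $O(\log\log m)$ in the exponent.
- Theorem 4 asserts that short formulas exist. Those formulas depend on the posterior, and we make no claim about the cost of constructing them.

## Conclusion

For independent objectives, the $2^q-1$ HVIs in the formula of Deng et al. can be reduced to $2^{O(\sqrt{q\log(1/\varepsilon)})}$ at relative error $\varepsilon$. When $m\ge q$ and $\varepsilon\ge2^{-q}$, no formula that serves all point sets improves this exponent by more than a constant factor in the worst case. For fixed $m$, constant error and correlations bounded away from $\pm1$, the optimal length is polynomial in $q$, with an exponent within a factor $O(\log\log m)$ of $m/\log m$.

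The results are asymptotic. The constants were not optimized, and no experiments were run. Three questions remain open: removing the $\log\log m$ factor, extending Theorem 4(b) to arbitrary correlations, and finding the optimal length when $m$ grows with $q$ but remains much smaller than it.
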